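# Market–Grid Resonance and Algebraic Convergence in Primal-Dual Frequency Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the lossless swing equations under the primal-dual pricing controller of Stegink, De Persis and van der Schaft when some or all buses are undamped. The prices can then copy an oscillation of the frequencies, which gives the linearized closed loop an undamped *hidden mode*. We assume smooth costs and utilities with nonvanishing curvature, and an optimal equilibrium with line angles below π/2. We prove that the nonlinear system still converges locally, at least at an algebraic rate, for all connected graphs and all positive gains. If no bus is damped, this holds up to a constant offset in frequency and price. With a hidden mode, the worst-case decay is never faster than $t^{-1/2}$. If the controller copies the inertia and stiffness of the grid, it is never slower than $t^{-1/4}$. With a single hidden mode it has exact order $t^{-1/(2k)}$ for a positive integer $k$, and every $k$ occurs in some network.

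## I. Introduction

Real-time pricing couples the dynamics of a power grid to those of a market. In [1] both are written as port-Hamiltonian systems, and the closed loop is shown to converge locally to the points of maximal social welfare. The communication graph and the gains may be chosen freely. The proof, like that of the extension [2], uses damping at every bus.

The gradient controller of [1] has a peculiar feature. Its prices $\lambda$ and edge variables form a second lossless mass-spring network, and the participants react only to the difference $\lambda-\omega$ between price and frequency deviation. If the two networks swing together while the damped buses stay at rest, no energy is dissipated. We ask whether the market can hide an oscillation of the grid in this way forever, and if not, for how long.

For the linearized model it can. We show that for the sinusoidal model it cannot, and that near a secure optimal equilibrium the error obeys a power law (Theorem 1). We give conditions for the exact rates $t^{-1/2}$ and $t^{-1/4}$. The bound $t^{-1/4}$ holds for every controller that mirrors the grid, however many modes resonate (Theorem 2). For a single hidden mode, the possible exponents are precisely $\frac12,\frac14,\frac16,\dots$ (Theorems 3 and 4). Hence no exponent is valid for all networks.

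Eigenvector tests for undamped motion in linear or linearized networks appear in [3], [4], [5], and our test for exponential stability is of the same kind. For nonlinear systems with imaginary eigenvalues, [6] and [7] prove power-law upper bounds under stability conditions on the terms up to third order. It is classical that one imaginary pair gives a rate $t^{-1/(2k)}$ if the $k$-th Lyapunov coefficient is negative and the earlier ones vanish. Łojasiewicz inequalities are a standard source of decay rates [8], and energy decay in degenerately damped chains is studied in [9], [10]. Our contribution is to show that the degeneracy in the market–grid loop is always finite, to bound it under structural conditions, and to realize every finite order.

Section II introduces the model. Section III proves convergence, Section IV determines rates, and Section V constructs networks with a prescribed rate. Section VI gives two small examples.

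## II. Preliminaries

### A. Power network and market model

Let $D$ and $D_c$ be the incidence matrices of the physical graph and the communication graph on $n\ge2$ buses. The closed loop of [1, Section IV] is

$$
\begin{aligned}
\dot\eta&=D^\top\omega, & M\dot\omega&=-D\Gamma\sin\eta-A\omega+u_g-u_d,\\
\tau_v\dot v&=-D_c^\top\lambda, & \tau_\lambda\dot\lambda&=D_cv-u_g+u_d,\\
\tau_g\dot u_g&=-\nabla C(u_g)+\lambda-\omega,\quad & \tau_d\dot u_d&=\nabla U(u_d)-\lambda+\omega .
\end{aligned}\tag{1}
$$

Here $\eta=D^\top\delta$ are the line angles, $u_g,u_d$ are generation and demand, $C$ is the cost and $U$ is the utility. We assume the following throughout.

**Assumption 1.**
- Both graphs are connected.
- $M,\Gamma,\tau_g,\tau_d,\tau_v,\tau_\lambda$ are positive diagonal matrices. The damping matrix $A$ is diagonal and nonnegative.
- $C$ and $-U$ are $C^\infty$ with positive definite Hessians.
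- There is an equilibrium, marked by bars, with $\bar\omega=0$ and all entries of $\bar\eta=D^\top\bar\delta$ in $(-\pi/2,\pi/2)$.

This equilibrium maximizes the social welfare [1]. Any such $\bar\eta$ is obtained by taking $C=\frac12|u_g-D\Gamma\sin\bar\eta|^2$ and $U=-\frac12|u_d|^2$, which we do in all examples.

Since $\bar v$ is free modulo $\ker D_c$, we may write $\eta=\bar\eta+D^\top\theta$ and $v=\bar v-\tau_v^{-1}D_c^\top\psi$ with $\theta,\psi\perp\mathbf 1$. Let $\mu=\lambda-\bar\lambda$ and $q=(q_g,q_d)=(u_g-\bar u_g,u_d-\bar u_d)$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put

$$F(\theta)=D\Gamma\big(\sin(\bar\eta+D^\top\theta)-\sin\bar\eta\big),\qquad L_c=D_c\tau_v^{-1}D_c^\top .$$

The state $x=(\theta,\omega,\psi,\mu,q)$ satisfies

$$
\begin{aligned}
\dot\theta&=\Pi\omega, & M\dot\omega&=-F(\theta)-A\omega+q_g-q_d,\\
\dot\psi&=\Pi\mu, & \tau_\lambda\dot\mu&=-L_c\psi-q_g+q_d,\\
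\tau_g\dot q_g&=-G_g(q_g)+\mu-\omega,\quad & \tau_d\dot q_d&=-G_d(q_d)-\mu+\omega,
\end{aligned}\tag{2}
$$

where $G_g,G_d$ are the increments of $\nabla C$ and $-\nabla U$.

If $A=0$, then $\mathbf 1^\top(M\omega+\tau_\lambda\mu)$ is conserved, and **in this case we restrict the state space to its zero level**. All other solutions arise by adding one constant to every entry of $\omega$ and $\mu$.

The shifted Hamiltonian of [1] is

$$\bar H=W(\theta)+\tfrac12\big(\omega^\top M\omega+\psi^\top L_c\psi+\mu^\top\tau_\lambda\mu+q_g^\top\tau_gq_g+q_d^\top\tau_dq_d\big),$$

with $\nabla W=F$ and $W(0)=0$. It satisfies

$$\dot{\bar H}=-\omega^\top A\omega-q_g^\top G_g(q_g)-q_d^\top G_d(q_d)\le0 .$$

We write $\lesssim$ and $\asymp$ for one- and two-sided bounds with constants that depend on the system. Near the origin,

$$\bar H\asymp|x|^2,\qquad -\dot{\bar H}\asymp|(A\omega,q)|^2. \tag{3}$$

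For a sufficiently small fixed $r_0>0$ we study the worst-case error

$$\rho(t)=\sup\{|x(t)|:\ |x(0)|\le r_0\},\qquad t\ge1 .$$

### B. Hidden modes

A *trigonometric polynomial* is a real finite sum $\sum_\kappa f_\kappa e^{i\kappa t}$ with arbitrary real frequencies $\kappa$. We denote by $\langle f,g\rangle$ the time average of $f^\top g$, and by $|f|$ the associated norm.

The second line of (2) with $q=0$ is called the *free market*. Its solutions are $\psi=\Pi\sigma$, $\mu=c\mathbf 1+\dot\sigma$, where $c\in\mathbb R$ and $\sigma$ is a zero-mean trigonometric polynomial with $\tau_\lambda\ddot\sigma+L_c\sigma=0$.

Put $\hat A=A$ if $A\ne0$, and $\hat A=\mathbf 1^\top(M+\tau_\lambda)$ if $A=0$. On the state space we have, respectively,

$$\hat A\mu=A\omega+A(\mu-\omega)\qquad\text{or}\qquad \hat A\mu=\mathbf 1^\top M(\mu-\omega). \tag{4}$$

Since $\hat A\mathbf 1\neq0$, a free solution has $\hat A\mu\equiv0$ exactly when $c=0$ and $\hat A\sigma\equiv0$. For $\nu>0$ define

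$$E_\nu=\{\phi\in\mathbb C^n:\ L_c\phi=\nu^2\tau_\lambda\phi,\ \hat A\phi=0\}.$$

The angle motions that the market can copy form the finite-dimensional space

$$\mathcal S=\Big\{\vartheta=b+\sigma:\ b\in\mathbf 1^\perp,\ \ \sigma=\mathrm{Re}\sum_\nu\phi_\nu e^{i\nu t},\ \ \phi_\nu\in E_\nu\Big\}.$$

For $\vartheta\in\mathcal S$, the curve $x_\vartheta=(\Pi\vartheta,\dot\vartheta,\Pi\sigma,\dot\vartheta,0)$ lies in the state space and has $(A\omega,q)=0$. It satisfies all of (2) except the equation for $\omega$, where it leaves the *defect*

$$\Delta(\vartheta)=M\ddot\vartheta+F(\vartheta)=\mathcal L\vartheta+F_2(\vartheta,\vartheta)+F_3(\vartheta)+O(|\vartheta|^4).$$

Here $\mathcal L=M\partial_t^2+L$ with $L=D\Gamma\,\mathrm{diag}(\cos\bar\eta)D^\top$. With entrywise products,

$$F_2(f,g)=-\tfrac12D\Gamma\big[\sin\bar\eta\,(D^\top f)(D^\top g)\big],\qquad F_3(f)=-\tfrac16D\Gamma\big[\cos\bar\eta\,(D^\top f)^3\big].$$

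A *hidden mode* is a pair $(\nu,\phi)$ with $0\ne\phi\in E_\nu$ and $L\phi=\nu^2M\phi$. Equivalently, it is a common mode of market and grid that vanishes at all damped buses. The signals $\mathrm{Re}(\phi e^{i\nu t})$ of the hidden modes span $\mathcal H=\mathcal S\cap\ker\mathcal L$.

Let $\|\cdot\|_*$ be the norm of the Hilbert space $H^{-2}(0,1)$. Thus $\|f\|_*+\|\dot f\|_*+\|\ddot f\|_*\lesssim\|f\|_{L^2(0,1)}$. Each Taylor polynomial of $\Delta$ takes values in a finite-dimensional, shift-invariant space of trigonometric polynomials. On that space $|\cdot|$, $\|\cdot\|_*$ and the supremum norm are equivalent. All Taylor remainders are uniform in $t$.

### C. Classical tools

**(B) Borel's theorem** [11, Ch. 1]. Let $f_j$ be entire functions of finite order, and let $g_j$ be entire functions with transcendental pairwise differences. If a finite sum $\sum f_je^{g_j}$ vanishes identically, then so does every $f_j$.

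**(Ł) Łojasiewicz inequalities** [12, §6]. Let $f$ be real analytic near $y_0$, with $f(y_0)=0$. Then $|f|^\beta\lesssim|\nabla f|$ near $y_0$ for some $\beta\in(0,1)$. If the zero is isolated, then $|f(y)|\gtrsim|y-y_0|^N$ near $y_0$ for some $N$.

**(C) Center manifolds** [13, Ch. 1]. Consider a smooth vector field with an equilibrium at $0$ and no eigenvalue of positive real part. It has a locally invariant center manifold, which is a graph tangent to the center subspace. If another smooth graph tangent to that subspace satisfies the invariance equation up to $O(|x|^p)$, $p>1$, then the two graphs differ by $O(|x|^p)$.

## III. Convergence at resonance

### A. Defect and dissipation

**Lemma 1.** *If $\vartheta\in\mathcal S$ and $\Delta(\vartheta)$ vanishes on an interval, then $\vartheta$ is constant.*

*Proof.* By analyticity, $\Delta(\vartheta)=0$ for all $t\in\mathbb C$. In row $j$, write each sine as a combination of $e^{\pm i(D^\top\vartheta)_k}$, and collect terms whose exponents differ by a constant. The remaining exponents, among which we count $0$, have nonconstant differences. These differences are bounded on $\mathbb R$, hence transcendental.

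The coefficient of $e^0$ is $M_j\ddot\vartheta_j$ plus a constant, and the other coefficients are constants. By (B), $\ddot\vartheta_j$ is constant. Since $\vartheta_j$ is bounded on $\mathbb R$, it is constant. ∎

**Lemma 2.** *Let $p>1$. If $\|\Delta(\vartheta)\|_*\gtrsim|\vartheta|^p$ for small $\vartheta\in\mathcal S$, then $\rho(t)\lesssim t^{-1/(2p-2)}$.*

*Proof.* Take a small solution. Put $H_k=\bar H(x(k))$ and $\varepsilon=\|(A\omega,q)\|_{L^2(0,1)}$, so that $\varepsilon^2\lesssim H_0-H_1$ by (3). We write $O_2$ and $O_*$ for bounds in $L^2(0,1)$ and in $\|\cdot\|_*$.

Because $\mu-\omega=\tau_g\dot q_g+G_g(q_g)$, both $\mu-\omega$ and its derivative are $O_*(\varepsilon)$. By (4), $\hat A\mu=O_*(\varepsilon)$.

By variation of constants, $(\psi,\mu)$ is within $O_2(\varepsilon)$ of a free solution. On the finite-dimensional space of free solutions, the seminorm $\|\hat A\mu\|_*$ dominates the distance to its kernel. Hence

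$$(\psi,\mu)=(\Pi\sigma,\dot\sigma)+O_2(\varepsilon),\qquad \hat A\sigma\equiv0,$$

for some free oscillation $\sigma$. Moreover,

$$\tfrac{d}{dt}(\theta-\psi+\Pi\tau_gq_g)=-\Pi G_g(q_g).$$

Let $b$ be the initial value of the expression in parentheses, and put $\vartheta=b+\sigma\in\mathcal S$. Then $|\vartheta|\lesssim|x(0)|$, and

$$\theta=\Pi\vartheta+O_2(\varepsilon),\qquad \dot\omega=\ddot\vartheta+O_*(\varepsilon).$$

Since $F$ is Lipschitz, the equation for $\omega$ gives $\Delta(\vartheta)=O_*(\varepsilon)$. Therefore $|\vartheta|\lesssim\varepsilon^{1/p}$.

It follows that $\theta,\psi,\mu,q$ and $\dot\omega$ are $O_2(\varepsilon^{1/p})$. So is $\omega$, because $\|\omega\|_{L^2}\lesssim\|\dot\omega\|_{L^2}+\|\omega\|_*$. Thus $H_1\le\int_0^1\bar H\,dt\lesssim\varepsilon^{2/p}$. Applied on each unit interval, this gives

$$H_k-H_{k+1}\ge cH_{k+1}^p$$

with a fixed $c>0$. The increment $H_{k+1}^{1-p}-H_k^{1-p}$ is then at least $(p-1)c2^{-p}$ if $H_{k+1}\ge H_k/2$, and at least $(2^{p-1}-1)H_0^{1-p}$ otherwise. Hence $H_k\lesssim k^{-1/(p-1)}$, uniformly over small initial states. ∎

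**Lemma 3.** *The linearization of (2) has no eigenvalue with positive real part, and its center subspace is $\{x_h(0):h\in\mathcal H\}$.*

*Suppose that $\mathcal H\ne0$, and let $\Theta:\mathcal H\to\mathcal S$ be smooth near $0$ and commute with time shifts. If $\Theta(h)=h+O(|h|^2)$ and $\Delta(\Theta(h))=O(|h|^p)$ with $p\geq2$, then $\rho(t)\gtrsim t^{-1/(2p-2)}$.*

*Proof.* A solution of (2) or of its linearization with $(A\omega,q)\equiv0$ has $\mu=\omega$. Then $(\psi,\mu)$ is a free solution, $\hat A\mu=0$ by (4), and $\theta-\psi$ is constant. So the solution is $x_\vartheta$ for some $\vartheta\in\mathcal S$, with $\Delta(\vartheta)=0$ or $\mathcal L\vartheta=0$, respectively.

The quadratic part of $\bar H$ is a positive definite Lyapunov function for the linearization. Solutions in the center subspace are therefore almost periodic and dissipate nothing, so they are of the form $x_h$ with $h\in\mathcal H$. Conversely, each such $x_h$ is an almost periodic solution of the linearization. This proves the first claim.

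The points $x_{\Theta(h)}(0)$ form a graph tangent to the center subspace, on which $(A\omega,q)=0$. Since $\Theta$ commutes with shifts, each curve $x_{\Theta(h)}$ stays in this graph. Its velocity differs from the vector field by $O(|h|^p)$.

By (C), $(A\omega,q)=O(|x|^p)$ on a center manifold. Small solutions on that manifold remain on it by (3), and they satisfy $-\dot{\bar H}\lesssim\bar H^p$. Integration gives the bound. ∎

### B. Stability

**Theorem 1.** *Under Assumption 1, the origin of (2) is locally asymptotically stable. Every solution with bounded $\theta$ satisfies $(\omega,\mu,q)\to0$. If there is no hidden mode, the origin is exponentially stable. Otherwise there is an $\alpha>0$ such that*

$$t^{-1/2}\lesssim\rho(t)\lesssim t^{-\alpha}.$$

*Proof.* If $\theta$ is bounded, then so is $x$, because $\bar H$ does not increase. By LaSalle's principle and the first paragraph of the preceding proof, the limit set consists of solutions $x_\vartheta$ with $\Delta(\vartheta)=0$. By Lemma 1 these have $\omega=\mu=0$ and $q=0$.

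The function $\|\Delta(\vartheta)\|_*^2$ is real analytic on $\mathcal S$. Its zero at the origin is isolated, by Lemma 1 and the invertibility of $L$ on $\mathbf 1^\perp$. By (Ł), for some $p_0>1$ and all small $\vartheta$,

$$\|\Delta(\vartheta)\|_*\gtrsim|\vartheta|^{p_0}. \tag{5}$$

Lemma 2 gives the upper bound, and with (3) it gives asymptotic stability. The remaining claims follow from Lemma 3, with $\Theta(h)=h$ and $p=2$. ∎

### Comparison with the internal-model-based controller

The other controller of [1] has no such resonance if the cost matrices $Q_g,Q_d$ are diagonal and $A\ne0$. It injects $K\mu$, where $K=Q_g^{-1}+Q_d^{-1}$ and $\dot\mu=-D_cD_c^\top\mu-K\omega$.

A dissipation-free solution of its linearized closed loop has $\mu=c(t)\mathbf 1$, and hence $\omega=-\dot cK^{-1}\mathbf 1$. One damped bus forces $\omega=0$. Then $L\theta=cK\mathbf 1$ gives $c=0$ and $\theta=0$. That closed loop is therefore locally exponentially stable.

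## IV. Rates of convergence

### A. Any number of hidden modes

For a given operating point, the following conditions do not involve the costs, the time constants $\tau_g,\tau_d$, or the sizes of the nonzero damping constants.

**Theorem 2.** *Let Assumption 1 hold, and suppose that there is a hidden mode.*

*(a) If $F_2(\phi,\phi)\notin(L-4\nu^2M)E_{2\nu}$ for every hidden mode $(\nu,\phi)$, then $\rho(t)\asymp t^{-1/2}$.*

*(b) If $F_2(\phi,\phi')=0$ for all hidden modes $(\nu,\phi)$ and $(\nu',\phi')$, then $\rho(t)\asymp t^{-1/4}$. This applies whenever $\bar\eta=0$.*

*(c) Suppose that $\chi^*(L-\kappa^2M)\chi\ge0$ for all $\chi\in E_\kappa$, whenever $\kappa>0$ is a sum or difference of two hidden frequencies, possibly equal. Then $\rho(t)\lesssim t^{-1/4}$. This applies whenever $L_c\preceq\beta L$ and $\tau_\lambda\succeq\beta M$ for some $\beta>0$.*

*Proof.* The lower bounds follow from Lemma 3 with $\Theta(h)=h$. By Lemma 2 it remains to prove $\|\Delta(\vartheta)\|_*\gtrsim|\vartheta|^p$, with $p=2$ in (a) and $p=3$ in (b) and (c).

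Suppose that this fails. Then along some sequence, $a=|\vartheta|\to0$ and $\|\Delta(\vartheta)\|_*=o(a^p)$. Write $\vartheta=h+r$ with $h\in\mathcal H$ and $r\perp\mathcal H$. Since $|r|\lesssim|\mathcal Lr|$, we have $r=O(a^2)$ and $|h|/a\to1$.

In (a), a limit point $(h_*,r_*)$ of $(h/a,r/a^2)$ satisfies $h_*\neq0$ and $\mathcal Lr_*+F_2(h_*,h_*)=0$. Let $\phi e^{i\nu t}$ be the term of highest frequency in $h_*$. The coefficient of $e^{2i\nu t}$ gives $F_2(\phi,\phi)\in(L-4\nu^2M)E_{2\nu}$, a contradiction.

In (b) and (c) we have

$$\mathcal Lr+F_2(h,h)+2F_2(h,r)+F_3(h)=o(a^3). \tag{6}$$

The operator $\mathcal L$ is symmetric, and $\langle f,F_2(g,h)\rangle$ is symmetric in all three arguments.

Consider the cubic form $Z(h)=\langle h,F_2(h,h)\rangle$ on $\mathcal H$. Pairing (6) with elements of $\mathcal H$ gives $\nabla Z(h)=O(a^3)$, so $\nabla Z(h/a)=O(a)$. Along a subsequence, $h/a$ tends to a critical point of $Z$, where $Z=0$ by homogeneity. The gradient inequality in (Ł) gives $Z(h/a)=o(a)$. Thus $Z(h)=o(a^4)$.

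Pairing (6) with $r$ and with $h$ now yields

$$
\begin{aligned}
\langle r,\mathcal Lr\rangle+\langle r,F_2(h,h)\rangle&=o(a^4),\\
2\langle r,F_2(h,h)\rangle+\langle h,F_3(h)\rangle&=o(a^4).
\end{aligned}
$$

Eliminating the common term, we obtain

$$2\langle r,\mathcal Lr\rangle+\tfrac16\sum_k\Gamma_{kk}\cos\bar\eta_k\;\mathrm{mean}\big[(D^\top h)_k^4\big]=o(a^4). \tag{7}$$

Because $\cos\bar\eta_k>0$, the sum is a positive definite quartic form on $\mathcal H$, so it is $\gtrsim a^4$.

Next, $\langle r,\mathcal Lr\rangle=\sum_\kappa r_\kappa^*(L-\kappa^2M)r_\kappa$. If the frequency $\kappa$ is absent from $F_2(h,h)$, then its term is $O(a^5)$ by (6). In (b) this covers all terms. In (c) the remaining terms are nonnegative, by the hypothesis and $L\succeq0$. Both cases contradict (7).

Finally, the matrix inequalities in (c) give $\beta\chi^*(L-\kappa^2M)\chi\ge\chi^*(L_c-\kappa^2\tau_\lambda)\chi=0$ on $E_\kappa$. ∎

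**Remark 1.** Say that the controller *mirrors* the grid if $\tau_\lambda=M$ and $L_c=L$. Every grid has such a controller, with $D_c=D$. If $A=0$, it hides all $n-1$ oscillatory modes. Nevertheless $\rho(t)\lesssim t^{-1/4}$ by (c), for every topology and every secure loading. By (b) this order is attained when the lines carry no power. On a tree whose lines all carry power, $D$ is injective, so $F_2(\phi,\phi)\ne0$ and (a) gives $\rho(t)\asymp t^{-1/2}$. Thus loading the lines can speed up convergence.

### B. A single hidden mode

**Theorem 3.** *Let Assumption 1 hold, and let the hidden mode be unique up to scaling, so that $\dim\mathcal H=2$. Then $\rho(t)\asymp t^{-1/(2p-2)}$ for an integer $p\ge2$.*

*Suppose further that a family $\vartheta_a\in\mathcal S$ satisfies, as $a\downarrow0$,*

$$|\vartheta_a|\asymp a,\qquad \Delta(\vartheta_a)=a^jg+O(a^{j+1})\ \text{ uniformly in }t, \tag{8}$$

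*where $j\ge2$ is an integer and $g\notin\mathcal L\mathcal S$ is a trigonometric polynomial. Then $p=j$.*

*Proof.* We use a Lyapunov–Schmidt reduction. Let $\Delta_N$ be the Taylor polynomial of $\Delta$ of a degree $N>p_0$, with $N>j$ in the second part. By (5), $|\Delta_N(\vartheta)|\asymp\|\Delta(\vartheta)\|_*$ near $0$.

Let $\mathsf P$ be the orthogonal projection onto $\mathcal L\mathcal S$. By the implicit function theorem, $\mathsf P\Delta_N(h+r)=0$ has a unique small solution $r=R(h)\perp\mathcal H$. The map $R$ is analytic, is $O(|h|^2)$, and commutes with time shifts.

Shifts rotate the plane $\mathcal H$, so $|\Delta_N(h+R(h))|$ depends only on $|h|$. Restricting to a line and using (5), we get

$$|\Delta_N(h+R(h))|\asymp|h|^p$$

for an integer $2\le p\le p_0$. For small $h$ and $r\perp\mathcal H$, we also have $|r-R(h)|\lesssim|\mathsf P\Delta_N(h+r)|$. Since $\Delta_N$ is locally Lipschitz,

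$$|\Delta_N(h+r)|\gtrsim|r-R(h)|+|h|^p\gtrsim|h+r|^p. \tag{9}$$

Lemma 2, and Lemma 3 with $\Theta(h)=h+R(h)$, give the rate.

Now write $\vartheta_a=h+r$. By (8) and (9), $r-R(h)=O(a^j)$, $|h|\asymp a$ and $p\ge j$. Furthermore,

$$\Delta_N(h+R(h))=a^jg+\mathcal L(R(h)-r)+O(a^{j+1}).$$

This has norm $\gtrsim a^j$, because $g\notin\mathcal L\mathcal S$. Hence $p\le j$. ∎

## V. Networks with a prescribed rate

**Theorem 4.** *For every integer $p\ge2$ there is a system satisfying Assumption 1, with quadratic cost and utility, one damped bus and a single hidden mode, for which $\rho(t)\asymp t^{-1/(2p-2)}$.*

We first prescribe the motion of the buses and then solve for the network.

Let $\mathcal R$ be the real algebra with basis $a^j\cos kt$, where $1\le j\le p$, $0\le k\le j$ and $j\equiv k \pmod 2$. Products are taken modulo $a^{p+1}$. Let $\mathcal R_k$ be the part of frequency $k$, let $\mathcal R_+=\bigoplus_{k\ge1}\mathcal R_k$, and let $\pi$ be the projection onto $\mathcal R_+$ along $\mathcal R_0$.

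Call a skew bilinear form $B$ on $\mathcal R_+$ *block diagonal* if $B(\mathcal R_k,\mathcal R_l)=0$ for $k\ne l$. Put $P_B(\xi)=B(\xi,\pi(\xi^2))$.

**Lemma 4.** *If $B$ is skew and block diagonal and $P_B\equiv0$, then $B=0$.*

*Proof.* Extend $B$ by zero to terms of frequency $0$ and to terms of degree above $p$. Polarization gives

$$B(f,gh)+B(g,hf)+B(h,fg)=0$$

for $f,g,h$ of positive frequency. Fix an even $d\geq2$, and put

$$\beta_k(j)=B(a^j\cos kt,\ a^{d-j}\cos kt)$$

for $k\le j\le d-k$ and $j\equiv k \pmod 2$. Skewness gives $\beta_k(d-j)=-\beta_k(j)$.

Taking $f=a^j\cos kt$, $g=a\cos t$ and $h=a^{d-j-1}\cos(k+1)t$, we obtain

$$\beta_{k+1}(j+1)=\beta_k(j)+\beta_1(1),\qquad k\le j\le d-k-2. \tag{10}$$

Add the instances $(k,j)=(1,j)$ and $(1,d-j-2)$. The left sides cancel, which leaves $\beta_1(j+2)=\beta_1(j)+2\beta_1(1)$. Hence $\beta_1(j)=j\beta_1(1)$ for all odd $j\le d-1$. Since $\beta_1(d-1)=-\beta_1(1)$, it follows that $\beta_1=0$. By (10) and induction, every $\beta_k$ vanishes. As $d$ was arbitrary, $B=0$. ∎

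*Proof of Theorem 4.*

**Step 1: a linear network.** The bus set $\mathcal V$ consists of all $\xi\in\mathcal R_+$ whose coordinates $\xi_e$ lie in $\{0,\pm1,\pm2\}$. Only bus $0$ is damped, and both graphs are complete. A polynomial of degree at most three that vanishes on $\mathcal V$ vanishes identically.

Give each edge the weight $w_{\xi\zeta}=1/(2n)$, increased by $(k_e^2-\frac12)/5$ if $\xi-\zeta$ is a multiple of a basis element $e$ of frequency $k_e$. Then

$$\sum_\zeta w_{\xi\zeta}(\xi-\zeta)=\tfrac12\xi+\sum_e(k_e^2-\tfrac12)\xi_ee=-\ddot\xi. \tag{11}$$

For symmetric edge weights $s$ and diagonal $M$, define the linear map

$$\Phi(s,M)_\xi=M_\xi\ddot\xi+\sum_\zeta s_{\xi\zeta}(\xi-\zeta)$$

with values in $\mathcal R_+^{\mathcal V}$. By (11), $\Phi(w,I)=0$.

**Step 2: the equation to be solved.** Let $\bar\delta^0$ equal a small angle $\alpha$ at bus $0$ and zero elsewhere. The unknowns are $\bar\delta$ near $\bar\delta^0$ and $z$, where $(s,M)=(w,I)+\epsilon z$. The line constants in $\Gamma$ are $s_{\xi\zeta}/\cos(\bar\delta_\xi-\bar\delta_\zeta)$, so that $L$ has the weights $s$.

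Consider the motion $\vartheta_\xi=\epsilon\xi+\epsilon^2b_\xi$, with $b_\xi\in\mathcal R_0$ and $\sum b_\xi=0$. Its defect, computed in $\mathcal R$, is

$$\Delta_\xi=\epsilon M_\xi\ddot\xi+\sum_\zeta s_{\xi\zeta}\Big[\sin(\vartheta_\xi-\vartheta_\zeta)+\tan(\bar\delta_\xi-\bar\delta_\zeta)\big(\cos(\vartheta_\xi-\vartheta_\zeta)-1\big)\Big].$$

The $\mathcal R_0$-component of $\epsilon^{-2}\Delta$ is smooth in $\epsilon$ and sums to zero over the buses. At $\epsilon=0$ it equals $Lb$ plus a term independent of $b$. The implicit function theorem gives a smooth choice of $b$ that makes this component vanish.

The remaining component is smooth in $(\epsilon,z,\bar\delta)$, and

$$\epsilon^{-2}\pi\Delta=\Phi(z)+\Psi(\bar\delta)+O(\epsilon),$$

where

$$\Psi(\bar\delta)_\xi=-\tfrac12\sum_\zeta w_{\xi\zeta}\tan(\bar\delta_\xi-\bar\delta_\zeta)\,\pi\big((\xi-\zeta)^2\big).$$

We shall solve

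$$\epsilon^{-2}\pi\Delta_\xi=\epsilon\,a^p\cos pt\qquad(\xi\in\mathcal V). \tag{12}$$

**Step 3: solvability.** A family of linear functionals $\ell_\xi$ on $\mathcal R_+$ annihilates $\operatorname{im}\Phi$ exactly when

$$(\ell_\xi-\ell_\zeta)(\xi-\zeta)=0,\qquad \ell_\xi(\ddot\xi)=0\qquad(\xi,\zeta\in\mathcal V).$$

The first condition implies $(\ell_\xi-\ell_0)(\zeta)=-(\ell_\zeta-\ell_0)(\xi)$. Letting $\zeta$ run through the basis shows that $\ell_\xi=\ell_0+B(\xi,\cdot)$ with $B$ skew. The second condition then says that $\ell_0=0$ and that $B$ is block diagonal. For such a family,

$$\sum_\xi\ell_\xi\big(\Psi(\bar\delta)_\xi\big)=-\tfrac14\sum_{\xi,\zeta}w_{\xi\zeta}\tan(\bar\delta_\xi-\bar\delta_\zeta)P_B(\xi-\zeta). \tag{13}$$

At $\bar\delta^0$ this is a multiple of $\sum_\xi w_{\xi0}P_B(\xi)$. That sum is zero, because $P_B$ is odd and $w_{\xi0}$ is even in $\xi$. Hence $\Phi(z_0)+\Psi(\bar\delta^0)=0$ for some $z_0$.

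We claim that the derivative of $\Phi(z)+\Psi(\bar\delta)$ is onto at $\bar\delta=0$. If a family annihilates its image, then differentiating (13) gives $\sum_\zeta w_{\xi\zeta}P_B(\xi-\zeta)=0$ for all $\xi\in\mathcal V$. By the definition of $w$, the left side is a polynomial in $\xi$ of degree at most three, with cubic part

$$\tfrac12P_B(\xi)+\sum_e(k_e^2-\tfrac12)P_B(e)\xi_e^3 .$$

This part must vanish identically. Taking $\xi=e$ gives $P_B(e)=0$, and therefore $P_B\equiv0$. Lemma 4 gives $B=0$, which proves the claim.

Surjectivity persists at $\bar\delta^0$ for a small $\alpha\neq0$, which we now fix. By the implicit function theorem, (12) has solutions with $(z,\bar\delta)\to(z_0,\bar\delta^0)$ as $\epsilon\to0$. For small $\epsilon>0$, all inertias and line constants are positive and all line angles lie in $(-\pi/2,\pi/2)$.

**Step 4: the market and its hidden modes.** Let $L^0$ be the Laplacian with weights $w$. For $k\geq1$, take a complex-valued linear functional $\ell$ on $\mathcal R_k$, extend it by zero to the other frequencies, and put $\phi_\ell=(\ell(\xi))_{\xi\in\mathcal V}$. This vector vanishes at bus $0$. By (11), $L^0\phi_\ell=k^2\phi_\ell$. Also, as $\epsilon\to0$,

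$$\epsilon^{-1}(L-k^2M)\phi_\ell=\ell(\Phi(z))\ \longrightarrow\ -\ell(\Psi(\bar\delta^0)). \tag{14}$$

At a bus $\xi\ne0$ the limit is a nonzero multiple of $\ell(\xi^2)$. If the limit vanishes, then $\ell$ annihilates every product of two basis elements of $\mathcal R_+$.

For $k\ge2$, the products $a\cos t\cdot a^{j-1}\cos(k-1)t$ then force $\ell=0$. For $k=1$, the products $a\cos t\cdot a^{j-1}\cos2t$ force $\ell$ to be a multiple of the coefficient of $a\cos t$. So for small $\epsilon$, the map $\ell\mapsto(L-k^2M)\phi_\ell$ is injective if $k\ge2$, and its kernel has dimension at most one if $k=1$. The terms of order $a$ in (12) show that this dimension is one.

For $k=p$ the space $\mathcal R_p$ is a line. If $\ell\neq0$, the limit in (14) is a nonzero vector whose entries sum to zero. Hence, for small $\epsilon$, the vector $\mathbf 1$ is not of the form $(L-p^2M)\phi_\ell$. Fix such an $\epsilon$.

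Let $Q$ be the orthogonal projection onto the orthogonal complement of the affine functions on $\mathcal V$. It commutes with $L^0$. Choose

$$\tau_\lambda=I,\qquad L_c=L^0+\kappa Q .$$

For small $\kappa$ this is a Laplacian with positive weights, which determine the diagonal matrix $\tau_v$. After excluding finitely many $\kappa$, the spectrum of $L_c$ on $\operatorname{im}Q$ contains neither $p^2$ nor an eigenvalue of $M^{-1}L$. All hidden mode shapes and all elements of $E_p$ are then of the form $\phi_\ell$. Consequently $\dim\mathcal H=2$ and $\mathbf 1\cos pt\notin\mathcal L\mathcal S$.

For real $a>0$ the motion $\vartheta$ lies in $\mathcal S$, and $|\vartheta|\asymp a$. By (12),

$$\Delta(\vartheta)=\epsilon^3a^p\,\mathbf 1\cos pt+O(a^{p+1}).$$

Theorem 3 completes the proof. ∎

**Remark 2.** As $\alpha,\epsilon,\kappa\to0$, these systems approach an unloaded grid with a mirror controller. Either property alone gives $\rho(t)\lesssim t^{-1/4}$ by Theorem 2. For $p\geq4$, an arbitrarily small departure from both therefore destroys that bound.

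## VI. Examples

**Four areas on a ring.** Take $M=\Gamma=\tau_\lambda=I$, $D_c=D$, $\tau_v=\beta^{-1}I$ and $\bar\delta=(0,\alpha,0,\alpha)$ with $|\alpha|<\pi/2$. Damp only area 1. Then $L=\cos\alpha\,DD^\top$ and $L_c=\beta DD^\top$. Up to scaling, the only eigenvector that vanishes at area 1 is $\phi=(0,1,0,-1)$, and $F_2(\phi,\phi)_2=-\sin\alpha$. Theorems 1 and 2 give the following rates.

| Parameters | Worst-case decay |
|---|---|
| $\beta\ne\cos\alpha$ | exponential |
| $\beta=\cos\alpha$, $\alpha\ne0$ | $t^{-1/2}$ |
| $\beta=1$, $\alpha=0$ | $t^{-1/4}$ |

The last row has the unit inertias, line constants and gains used in the case study of [1].

**Seven buses with rate $t^{-1/6}$.** The buses are $0,\pm1,\pm2,\pm3$, and only bus $0$ is damped. Let $M_0=1$, $M_{\pm1}=6$, $M_{\pm2}=12$ and $M_{\pm3}=12/5$. Let $\bar\delta_{\pm3}=\pm\pi/4$, with all other angles zero. The line constants are:

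- $2\sqrt2$ between each of $\pm1,\pm2$ and each of $\pm3$;
- $1$ on $(1,-1)$;
- $8$ on $(0,\pm2)$;
- $36$ on $(1,2)$ and $(-1,-2)$.

Take $\tau_\lambda=I$. The communication weights are $1$ on $(0,\pm1)$ and $(0,\pm2)$, and $4$ on $(0,\pm3)$, $(1,2)$ and $(-1,-2)$. In terms of unit vectors $e_i$, the nonzero spaces $E_\nu$ are

$$
\begin{aligned}
E_1&=\mathrm{span}(e_1+e_2-e_{-1}-e_{-2}),\\
E_2&=\mathrm{span}(e_3-e_{-3}),\\
E_3&=\mathrm{span}(e_1-e_2,\ e_{-1}-e_{-2}).
\end{aligned}
$$

The space $E_1$ is hidden. Row $3$ of $L-4M$ and rows $\pm2$ of $L-9M$ show that there is no other hidden mode.

Put $\vartheta_0=0$, $\vartheta_{-i}=-\vartheta_i$ and

$$\vartheta_{1,2}=a\cos t\mp\tfrac{a^3}{12}\cos3t,\qquad \vartheta_3=\tfrac{a^2}4(1-5\cos2t).$$

Then $\Delta_0=0$, $\Delta_{-i}=-\Delta_i$, and

$$
\begin{aligned}
\Delta_1&=6\ddot\vartheta_1+4(\cos\vartheta_3-\sin\vartheta_3)\sin\vartheta_1+\sin2\vartheta_1+36\sin(\vartheta_1-\vartheta_2),\\
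\Delta_2&=12\ddot\vartheta_2+4(\cos\vartheta_3-\sin\vartheta_3)\sin\vartheta_2+8\sin\vartheta_2-36\sin(\vartheta_1-\vartheta_2),\\
\Delta_3&=\tfrac{12}5\ddot\vartheta_3+4(\cos\vartheta_3+\sin\vartheta_3)(\cos\vartheta_1+\cos\vartheta_2)-8 .
\end{aligned}
$$

All terms through order $a^3$ cancel, and the coefficient of $a^4\cos4t$ in $\Delta_3$ is $-11/6$. Since $E_4=0$, Theorem 3 gives $\rho(t)\asymp t^{-1/6}$.

## VII. Conclusions and future research

Under Assumption 1, the gradient controller of [1] locally restores the nominal frequency and the optimal dispatch as soon as one bus is damped. This holds for every connected communication graph and all positive gains, but these choices can change the type of convergence. When market and grid share a mode that avoids the damped buses, only the nonlinearity of the power flow reveals it to the participants, and the worst-case decay is algebraic. For a single such mode, the possible exponents are exactly $1/(2k)$, $k=1,2,\dots$

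### Future research

For several hidden modes, outside cases (a) and (b) of Theorem 2, we have bounds on the rate but not its exact order. The networks of Theorem 4 are large and dense, and the slowest rate for a given number of buses is unknown. Finally, exact resonance is nongeneric. Estimates that are uniform in the detuning would describe how a nearly resonant design passes from algebraic to exponential decay.
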